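# Long Videos Remove Policy-Correlated Shortcuts: Minimax Rates for Action-Free Representation Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

Videos of agents often carry a label for the demonstrator or task, and predicting this label can reveal the controllable state without actions. Existing guarantees require distractions to have the same distribution under every label. However, demonstrators are usually filmed in their own surroundings, which then predict the label too. We show that this shortcut can be removed without annotating or modeling the surroundings. We introduce `RIVAL`, which accepts an encoder only if competing encoders cannot use the start of a video to predict excess loss later in it. Suppose that no scene reduces the probability of a label below $\eta\le 1/2$ times its prior. Given $n$ videos of length $H$ and an encoder class $\Phi$, `RIVAL` recovers the endogenous state, and nothing else, on all but a fraction

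$$O\!\left(\frac{\log(1/\eta)}{H}+\frac{\log(2H|\Phi|)}{\eta n}\right)$$

of frames. The dynamics may be stochastic, and the constant does not depend on the exogenous process. We prove a lower bound that matches this rate up to the additive $\log(2H)$ in the second numerator. We also show that no objective determined by clips of a fixed length can remove the shortcut.

## 1 Introduction

An agent that acts from images must separate what it controls from everything else in view. The Exogenous Block MDP (Ex-BMDP) of Efroni et al. (2022) models this problem with a small endogenous state and a large exogenous process. Unlabeled video cannot separate the two in general (Misra et al., 2024). Video labeled by policy can, as shown by CRAFT (Levine et al., 2025) and `CARDPol` (Anonymous, 2026).

Both methods rely on the endogenous state being the only thing that differs between datasets. The `CARDPol` paper points out that its objective can exploit context correlated with policy identity, and leaves correction of this problem open. The problem is hard to avoid in human video, where demonstrators and tasks come with their own rooms, tools and lighting.

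Consider two cooks, one who tends to reach left and one who tends to reach right. Nine in ten videos of the first cook are filmed in a kitchen whose curtain blows left, and nine in ten of the second in a kitchen whose curtain blows right. The curtain moves, differs between the datasets, and may identify the cook better than the hand does. In the remaining videos, however, the curtain misleads from beginning to end. Its late mistakes can be foreseen from its early ones. The hand also misleads at times, but its next mistake cannot be foreseen beyond what its current position implies.

We turn this difference into an algorithm and prove three results.

1. **Recovery (Theorem 1).** The endogenous state can be learned under arbitrary dependence between scene and policy, provided that scenes do not rule policies out. The learner does not need to know the strength of the dependence.
2. **Sparse overlap (Theorem 2).** With many policies, it suffices that scenes are shared between pairs of policies forming a known connected graph.
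3. **Optimality (Theorem 3).** Error $\epsilon$ requires order $\log(1/\eta)/\epsilon$ frames per video and order $\log|\Phi|/(\eta\epsilon)$ videos. Neither resource can replace the other.

## 2 Related Works

**Extracting Controllable Representations.** With action labels, endogenous states can be learned by inverse models (Efroni et al., 2022; Lamb et al., 2023). Levine et al. (2024) add a latent forward model, and the second term of our loss plays a similar role. Without actions, CRAFT has finite-sample guarantees for deterministic endogenous dynamics. It allows short horizons and non-Markov policies, but requires a common exogenous law across datasets. Schur (2026) identifies latent actions from demonstrator labels, given population transition laws conditional on the entire observation. To our knowledge, no earlier result recovers the state under policy-correlated context with a sample size independent of the complexity of that context.

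**Learning under Spurious Correlations.** Our condition on scenes is the overlap condition of causal inference (Rosenbaum & Rubin, 1983). Robust optimization controls worst-group risk, with group labels (Sagawa et al., 2020) or without them (Duchi & Namkoong, 2021), but does not identify a latent state. Kausik et al. (2023) use long trajectories to separate finitely many hidden contexts, whereas our contexts need never repeat. Closest in spirit, Majumdar (2025) trains encoders to pass a martingale test for distribution shift.

**Techniques.** We borrow testing by betting (Waudby-Smith & Ramdas, 2024), potential functions for martingales (Foster et al., 2018), and optimization subject to Bellman-residual tests (Jiang et al., 2017). The lower bound uses Assouad's method and the unrepeated-covariate idea of Robins & Ritov (1997).

## 3 Preliminaries

There are $N$ policies and a finite endogenous state space $\mathcal S$. Policy $i$ depends only on the endogenous state and induces a Markov kernel $P_i$ on $\mathcal S$. A video has $K\ge1$ lead-in frames and $H$ further frames, indexed by $t=1-K,\dots,H$. It is generated as follows.

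- Draw a label $i$ uniformly from $[N]$, and a **scene** $\omega\sim\nu_i$.
- Given $(i,\omega)$, run a Markov chain $(s_t)$ with kernel $P_i$. Its initial law may depend on $(i,\omega)$.
- Emit $x_t=Q_t(s_t,\omega)$.

The scene contains the whole exogenous trajectory and any emission randomness. The laws $\nu_i$ are arbitrary, so the exogenous process need not be finite, Markov, mixing or decodable.

The learner receives $n$ independent labeled videos and a finite class $\Phi$ of encoders $\mathcal X\to\mathcal Z$, where $\mathcal S\subseteq\mathcal Z$ and $|\mathcal Z|=M$. Some $\phi^*\in\Phi$ satisfies $\phi^*(Q_t(s,\omega))=s$ for all $s,t,\omega$. The learner does not know $\mathcal S$, $P_i$, $Q_t$ or $\nu_i$.

The **overlap** of a scene is

$$w(\omega)=N\min_i\Pr(i\mid\omega)\in[0,1].$$

For an encoder $\phi$ and an injection $\sigma:\mathcal S\to\mathcal Z$, define

$$\Delta(\omega)=\#\{t\in[H]:\ \phi(Q_t(s,\omega))\ne\sigma(s)\text{ for some }s\in\mathcal S\},$$

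$$\mathrm{err}_\eta(\phi,\sigma)=\mathbb E\big[\mathbf 1\{w(\omega)\ge\eta\}\,\Delta(\omega)/H\big],\qquad \mathrm{err}(\phi)=\min_\sigma\mathrm{err}_0(\phi,\sigma).$$

This error penalizes both lost endogenous information and retained exogenous information. It also covers states that the demonstrator did not visit in that scene: any downstream controller acting in scene $\omega$ receives $\sigma(s_t)$ on all but at most $\Delta(\omega)$ of the $H$ frames.

**`CARDPol` (Anonymous, 2026).** `CARDPol` predicts $i$ from encoded frames at most $K$ steps apart. Its theorem says that every minimizer of the population loss determines $\phi^*$. We remove three restrictions of that result:

1. The exogenous law must be common to all policies, so $w\equiv1$.
2. There is no finite-sample guarantee.
3. A minimizer may retain the entire exogenous state.

We keep its conditions of ergodicity and policy diversity, quantified by a mixing constant $\tau$ and a margin $\alpha$. We add a margin $\beta$ that excludes symmetries shared by all the policies. Section A.1 states these conditions formally.

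## 4 RIVAL: Representation Identification by Validating Average Losses

`RIVAL` considers encoders together with claims about their long-run loss. It audits each claim and returns the encoder with the best claim that survives.

**Loss.** Let $\mathrm{Br}(p,y)=\frac12\|p-\mathbf 1_y\|_2^2\in[0,1]$ be the Brier score. Take policy classifiers $f=(f_1,\dots,f_K)$ on $\mathcal Z^2$ and distributions $q=(q_1,\dots,q_N)$ on $\mathcal Z^2$. The loss of a window with label $i$ is

$$\ell_i(z_{0:K})=\frac1{K+1}\Big[\sum_{k=1}^K\mathrm{Br}\big(f_k(z_{K-k},z_K),i\big)+\frac\alpha{16}\,\mathrm{Br}\big(q_i,(z_{K-1},z_K)\big)\Big].\tag{1}$$

The first term is the `CARDPol` objective with a bounded score. The second forces states to have the same names in all scenes.

**Candidates.** Let $\mathcal V$ be the linear space of functions of the form $v(z_{1:K})=\sum_{r=1}^K a_r(z_r,z_K)$. A *candidate* is a tuple $(\phi,f,q,v,c)$ with $\phi\in\Phi$, $v_i\in\mathcal V$, $\|v_i\|_\infty\le K+\tau$ and $c_i\in[0,4]$. Its residual is

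$$F^i(z_{0:K})=\frac{\ell_i(z_{0:K})+v_i(z_{1:K})-v_i(z_{0:K-1})-c_i}{B}\in[-1,1],\qquad B=2(K+\tau)+4.$$

On a video with label $i$, put $F_t=F^i(\phi(x_{t-K:t}))$, applying $\phi$ frame by frame. The candidate claims that $F_t$ has nonpositive mean given the past. Since the $v_i$ terms telescope, this implies a long-run loss of at most $c_i$.

**Rivals.** A *rival* is a tuple $(\psi,m,b)$. Here $\psi$ is a member of $\Phi$ followed by a permutation of $\mathcal Z$, each $m_i$ maps $\mathcal Z^K$ to $[-1,1]$, and $b\in\{0,\dots,H\}$. Put

$$F'_t=F^i(\psi(x_{t-K:t})),\qquad m_t=m_i(\psi(x_{t-K:t-1})).$$

The rival claims that $F'_t$ has conditional mean at least $m_t$.

**Audit.** Set

$$\gamma=\frac{\alpha\beta}{256(K+1)},\qquad\lambda=\frac{\gamma}{8(K+1)B}\le\frac14,\qquad G(W)=\log^2(e+W)-1.$$

On each video, define a wealth $W_t$ and a stake $h_t$ by

$$W_0=e^{-b},\qquad W_t=W_{t-1}\frac{1+\lambda(F_t-F'_t)}{1-\lambda m_t},\qquad h_t=\frac{W_{t-1}G'(W_{t-1})}{20\lambda H(1-\lambda m_t)}.\tag{2}$$

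If both claims were true, $W_t$ would be a supermartingale. The stake is nonnegative and depends only on the label and earlier frames. It becomes large on videos where the two claims have conflicted.

We restrict the parameters to finite nets (Section A.1), giving sets $\mathcal C$ of candidates and $\mathcal R$ of rivals. For $\delta\in(0,1)$, let

$$d=\log\frac{3H|\mathcal C||\mathcal R|}{\delta}=O\Big(\log\frac{|\Phi|}\delta+NKM^2\log\big((K+\tau)H\big)\Big).$$

A candidate *passes* if, for every rival and every $T\in[H]$,

$$\sum_{\text{videos}}\ \sum_{t=1}^T\big(h_tF_t-h_t^2/2\big)\le d.\tag{3}$$

`RIVAL` returns the encoder $\hat\phi$ of a passing candidate that minimizes $\bar c=\frac1N\sum_i c_i$. If none passes, it returns any encoder.

**Theorem 1.** *Under Assumptions 1–3, with probability at least $1-\delta$ there is an injection $\sigma$ such that, simultaneously for all $\eta\in(0,1]$,*

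$$\mathrm{err}_\eta(\hat\phi,\sigma)\le\varepsilon(\eta,n):=\frac{2\log(e/\eta)}{\lambda^2H}+\frac{4d}{\lambda\eta n}.$$

*In particular, $\mathrm{err}(\hat\phi)\le\inf_\eta\{\Pr(w<\eta)+\varepsilon(\eta,n)\}$.*

The bound is polynomial in $N,M,K,\tau,1/\alpha$ and $1/\beta$. Scenes that rule out a policy receive no guarantee, but they do not spoil the guarantee elsewhere, even if they make up most of the data.

With many policies, there may be no scene shared by all of them. Let $\mathcal G$ be the edge set of a known connected graph on $[N]$. Conditioning on the label lying in an edge $A$ gives a two-policy problem, with overlap $w_A$ and error $\mathrm{err}^A_\eta$. Choose one passing candidate for each of these problems, requiring a common $\phi$ and a common $q_i$ for each $i$, so as to minimize $\sum_A\bar c_A$.

**Theorem 2.** *Suppose that each edge satisfies Assumptions 1 and 2, and that each policy alone satisfies Assumption 3. Suppose also that $\Pr(w_A\ge\eta\mid i\in A)\ge\kappa>0$ for every edge, where $\eta>0$. Let $n_0$ be the smallest number of videos available to an edge. With probability at least $1-|\mathcal G|\delta$, a single injection $\sigma$ satisfies*

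$$\mathrm{err}^A_\eta(\hat\phi,\sigma)\le|\mathcal G|\,\varepsilon(\eta,n_0)/\kappa\qquad\text{for all }A\in\mathcal G,$$

*where $\varepsilon$ is computed with $N=2$.*

## 5 Lower Bounds

Both terms of Theorem 1 are needed already in a very simple system. Let $\mathcal S=\mathcal Z=\{0,1\}$, and let the action set the next state. Two policies choose state $1$ with probabilities $1/3$ and $2/3$, starting from stationarity. Assumptions 1–3 hold with $K=\tau=1$, $\alpha=1/25$ and $\beta=1/9$.

**Theorem 3.** *For this system, the following hold even if the learner knows the dynamics, randomizes, and returns encoders outside $\Phi$.*

*(a) For all integers $n,H,D\ge1$ and all $\eta\in(0,1/2]$, there are a class $\Phi$ of size $2^D$ and a family of instances with $w\ge\eta$ such that every learner has, on some instance,*

$$\mathbb E\,\mathrm{err}(\hat\phi)\ge\frac1{200}\min\Big\{1,\ \frac{\log(1/\eta)}H+\frac D{\eta n}\Big\}.$$

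*The instances can be finite Ex-BMDPs with a decodable exogenous state whose transition kernel is common to both policies.*

*(b) For all $J,H\ge1$, there are two instances with $|\Phi|=2$ and $w\ge2^{-J}$ in which the label and any $J$ consecutive frames have the same joint law. Any encoder selected from these laws has expected error at least $1/48$ on one of the two.*

Part (a) and Theorem 1 with $\delta=1/(2H)$ determine the minimax error for this system up to a constant factor whenever $|\Phi|\ge2H$.

Part (b) applies to `CARDPol` with $J=K+1$. It still applies after adding any bottleneck, forward model or reweighting determined by the laws of such clips. On the same instances, `RIVAL` has error $O(J/H+2^Jd/n)$.

## 6 Limitations and Conclusion

Policy labels remain sufficient supervision when they are correlated with the scene. The required video length grows logarithmically in $1/\eta$, and the required number of videos grows linearly.

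Our result is statistical. `RIVAL` searches over pairs of encoders, and we give neither an efficient implementation nor experiments. We assume finitely many endogenous states, policies that ignore the scene, and videos much longer than the mixing time. The dependence on $K,\tau,\alpha,\beta$ is not optimized. Finally, overlap concerns the whole scene. A distractor that keeps supplying fresh evidence about the label can make $\eta$ exponentially small in $H$, and Theorem 3 shows that this cost is unavoidable.

## A Theoretical Guarantees

### A.1 Assumptions and Discretization

The learner knows constants $K$, $\tau\ge1$ and $\alpha,\beta\in(0,1]$ for which the following hold.

**Assumption 1 (Mixing).** Each $P_i$ is irreducible and aperiodic, with stationary law $\mu_i$, and $\sum_{t\ge0}\|P_i^t(s,\cdot)-\mu_i\|_{\rm TV}\le\tau$ for all $s$.

Write $p_{i,k}(s,s')=\mu_i(s)P_i^k(s,s')$, $\bar p_k=\frac1N\sum_ip_{i,k}$ and $p_i=p_{i,1}$. The Bayes classifier for stationary state pairs is $f_k^*=(p_{i,k}/(N\bar p_k))_{i\in[N]}$. Define it arbitrarily on the rest of $\mathcal Z^2$.

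**Assumption 2 (Diversity).** For all $s\ne s'$ there are $k\le K$ and $s''$ such that

$$\min\{\bar p_k(s'',s),\bar p_k(s'',s')\}\,\|f^*_k(s'',s)-f^*_k(s'',s')\|_2^2\ge\alpha.$$

The coverage and diversity assumptions of `CARDPol` give $k$ and $s''$ for which $(p_{i,k}(s'',s))_i$ and $(p_{i,k}(s'',s'))_i$ are positive and not proportional. They therefore imply Assumption 2 for some $\alpha>0$.

**Assumption 3 (Asymmetry).** For all injections $g^-,g,\sigma^-,\sigma:\mathcal S\to\mathcal Z$ with $g\ne\sigma$,

$$\frac1N\sum_i\big\|(g^-,g)_\#p_i-(\sigma^-,\sigma)_\#p_i\big\|_2^2\ge\beta,$$

where $\#$ denotes pushforward.

This holds for some $\beta>0$ unless a pair of permutations of $\mathcal S$, the second nontrivial, preserves every $p_i$. For example, it holds if no two states have equal stationary probabilities under every policy. Some condition of this kind is necessary. If a nontrivial permutation preserves every $P_i$, applying it only in some recognizable scenes gives another equally valid encoder.

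**Nets.** A subset of a radius-$a$ ball in an $r$-dimensional normed space contains a $1/H$-net of size at most $(1+2aH)^r$. We restrict the parameters as follows.

- The probability vectors $f_k(z,z')$ and $q_i$ lie in such nets for the $\ell_1$ norm.
- Each $v_i$ lies in such a net for the supremum norm, and each $c_i$ is a multiple of $1/H$.
- Each $m_i$ equals $\max\{v-1/H,-1\}$ for some $v$ in a supremum-norm $1/H$-net of the unit ball of $\mathcal V$.

Thus every $u$ in that unit ball has an allowed $m_i$ with $u-2/H\le m_i\le u$. Since $\dim\mathcal V\le KM^2$, the stated bound on $d$ follows.

Below, "the past" at time $t$ consists of earlier videos and the current video's label, scene and states before $t$. We use two elementary facts.

**(F1)** Suppose $X_j\in[-1,1]$ has nonpositive mean given the past and $h_j\ge0$ is determined by the past. By Hoeffding's lemma and Markov's inequality, $\Pr\big(\sum_j(h_jX_j-h_j^2/2)>d\big)\le e^{-d}$.

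**(F2)** Averaging a function $\sum_{r=0}^Ka_r(z_r,z_K)$ over $z_K\sim P(z_{K-1},\cdot)$, for any kernel $P$ on $\mathcal Z$, gives a function of $z_{0:K-1}$ that lies in $\mathcal V$.

### A.2 Proof of Theorem 1

Lemma 1 shows that misread frames increase the loss when a scene is paired equally often with every policy. Lemma 2 shows that the true encoder passes the audit. Lemma 3 shows that a passing candidate must nearly honor its claim under this equal pairing, although the data are not paired that way.

For maps $g_0,\dots,g_K:\mathcal S\to\mathcal Z$, let $R(g_{0:K})$ be the mean of $\ell_i(g_0(s_0),\dots,g_K(s_K))$, where $i$ is uniform and $(s_t)$ is stationary under $P_i$. Let $R^*$ be its value for identity maps, $f=f^*$ and $q_i=p_i$.

Given $q$, fix injections $(\sigma^-,\sigma)$ that minimize

$$\rho(g^-,g)=\frac1N\sum_i\|q_i-(g^-,g)_\#p_i\|_2^2,$$

and write $\rho\le2$ for the minimum. In this way each candidate determines $\sigma$ and $\rho$, independently of the data.

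**Lemma 1.** *For all $(f,q)$ and all maps $g_{1-K},\dots,g_H$, with $\Delta=\#\{t\in[H]:g_t\ne\sigma\}$,*

$$\sum_{t=1}^HR(g_{t-K:t})\ge HR^*+\gamma\big(\Delta+4H\rho/\beta\big)-1.$$

*Proof.* Let $I_t$ indicate that $g_t$ is not injective. The mean of the $k$-th classification term in (1) exceeds its Bayes value by

$$\frac12\sum_{s'',s}\bar p_k(s'',s)\,\big\|f_k(g_{t-k}(s''),g_t(s))-f_k^*(s'',s)\big\|_2^2\ge0.$$

If $g_t(s)=g_t(s')$ for some $s\neq s'$, take $k$ and $s''$ from Assumption 2. The classifier makes the same prediction at $(s'',s)$ and $(s'',s')$. Since $\|x-y\|^2+\|x-y'\|^2\ge\frac12\|y-y'\|^2$, the total classification excess is at least $\alpha I_t/4$.

Let $E_t$ be the mean of the last Brier score in (1), minus its value for identity maps and $q_i=p_i$. That value is at most $1/2$, so $E_t\ge-1/2$. If $g_{t-1}$ and $g_t$ are injective, then $E_t=\rho(g_{t-1},g_t)/2\ge\rho/2$. If also $g_t\ne\sigma$, then Assumption 3, the triangle inequality and minimality of $\rho$ give $\rho(g_{t-1},g_t)\ge\beta/4$. In every case,

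$$E_t\ge\frac\rho4+\frac\beta{16}\mathbf 1\{g_t\ne\sigma\}-2(I_{t-1}+I_t).$$

Adding the two contributions gives

$$(K+1)\big(R(g_{t-K:t})-R^*\big)\ge\frac\alpha8(I_t-I_{t-1})+\frac{\alpha\rho}{64}+\frac{\alpha\beta}{256}\mathbf 1\{g_t\ne\sigma\}.$$

Sum over $t$. The first term telescopes to at least $-1$. ∎

**Lemma 2.** *There is a fixed candidate with $\bar c\le R^*+4/H$ that passes with probability at least $1-\delta/3$. Its encoder is $\phi^*$, and its $q_i$ is a net point nearest to $p_i$.*

*Proof.* Let $\ell_i^*$ be the loss for $f^*$ and $q_i=p_i$, and let $c_i^*\in[0,1]$ be its stationary mean. Then $\frac1N\sum_ic_i^*=R^*$. Extend $P_i$ to $\mathcal Z$ by jumping to $\mu_i$ from outside $\mathcal S$. For this chain, define

$$v_i^*(z_{1-K:0})=\sum_{t\ge1}\Big(\mathbb E[\ell_i^*(z_{t-K:t})\mid z_{1-K:0}]-c_i^*\Big).$$

Each summand lies in $\mathcal V$ by repeated use of (F2). The first $K-1$ summands have absolute value at most $1$. The absolute values of the others sum to at most $\tau$, by Assumption 1. Hence $v_i^*\in\mathcal V$ and $\|v_i^*\|_\infty\le K+\tau$. Shifting the sum by one step gives the Poisson equation

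$$\mathbb E\big[\ell_i^*(s_{t-K:t})+v_i^*(s_{t-K+1:t})-v_i^*(s_{t-K:t-1})\mid\text{past}\big]=c_i^*.$$

Replace $f^*$, $p_i$ and $v_i^*$ by nearest net points. The Brier score is $1$-Lipschitz in $\ell_1$, so the left side changes by at most $3/H$. Let $c_i$ be $c_i^*+3/H$ rounded up to a multiple of $1/H$. Then $c_i\le\min\{4,c_i^*+4/H\}$ and $\mathbb E[F_t\mid\text{past}]\le0$. Apply (F1) and a union bound over rivals and $T$. ∎

**Lemma 3.** *For a candidate, write $r=\frac2\gamma(\bar c-R^*-4/H)$. With probability at least $1-2\delta/3$, every passing candidate satisfies, for all $\eta\in[e^{-H},1]$,*

$$\mathrm{err}_\eta(\phi,\sigma)+\Pr(w\ge\eta)\,(8\rho/\beta-r)\le\varepsilon(\eta,n).\tag{4}$$

*Proof.* **Step 1: the true rival.** Fix a candidate and $b\in\{0,\dots,H\}$. Extend $\sigma$ to a permutation of $\mathcal Z$ and take $\psi=\sigma\circ\phi^*$. Apply (F2) to the relabeled kernel. It shows that $\mathbb E[F'_t\mid\text{past}]$ is a function of $\psi(x_{t-K:t-1})$ in the unit ball of $\mathcal V$, and this function depends only on the candidate and $i$. We can therefore choose $m$ with

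$$-2/H\le\mathbb E[m_t-F'_t\mid\text{past}]\le0.\tag{5}$$

For this rival, set

$$Y=\log W_H,\qquad\zeta=e^bHd/n,\qquad U=(Y-2-\lambda\zeta)_+.$$

Each step multiplies the wealth by at most $(1+2\lambda)/(1-\lambda)\le e^{4\lambda}$, so $0\le U\le4\lambda H$.

Given the past, $m_t-F'_t$ lies in an interval of length $2$, which is all that Hoeffding's lemma needs in (F1). Hence, for each $T$, with probability at least $1-e^{-d}$,

$$\sum_{\text{videos}}\sum_{t=1}^T\big(h_t(m_t-F'_t)-h_t^2/2\big)\le d.\tag{6}$$

Also, $\mathbb Ee^{-X}\le e^{-\mathbb EX/2}$ for $X\in[0,1]$. Apply this to $U/(4\lambda H)$ and use Markov's inequality. With probability at least $1-e^{-d}$,

$$\mathbb EU\le\frac2n\sum_{\text{videos}}U+\frac{8\lambda Hd}n.\tag{7}$$

By a union bound, (6) and (7) hold for all candidates, $b$ and $T$ with probability at least $1-2\delta/3$. Work on this event, and fix a passing candidate.

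**Step 2: passing keeps the wealth small.** The function $G$ is concave, and $0\le G(W)\le W$. Writing $L=\log(e+W)\ge1$,

$$(WG'(W))^2=4L^2(1-e^{1-L})^2\le4L^2\min\{1,L-1\}^2\le\tfrac{16}3(L^2-1).$$

The last inequality follows by considering $L\le2$ and $L\ge2$ separately. Since $1-\lambda m_t\ge3/4$, we obtain

$$(20\lambda Hh_t)^2\le10\,G(W_{t-1}).\tag{8}$$

By concavity and (2),

$$G(W_t)-G(W_{t-1})\le20\lambda^2H\,h_t\,(F_t+m_t-F'_t).$$

Let $\Gamma_T=\sum_{\text{videos}}G(W_T)$ and $\Gamma=\max_{0\le T\le H}\Gamma_T$. Sum the last display, then use (3), (6) and (8):

$$\Gamma_T\le ne^{-b}+20\lambda^2H\Big(2d+\sum_{\text{videos}}\sum_{t\le T}h_t^2\Big)\le ne^{-b}+40\lambda^2Hd+\frac\Gamma2.$$

Hence $\Gamma\le2ne^{-b}+80\lambda^2Hd$.

We have $(Y-1)_+^2\le G(W_H)$, and $(x-y)_+\le x_+^2/(4y)$ for $y>0$. Therefore $U\le G(W_H)/(4(1+\lambda\zeta))$, and

$$\frac{e^b}n\sum_{\text{videos}}U\le\frac{2+80\lambda^2\zeta}{4(1+\lambda\zeta)}\le5.$$

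By (7), $e^b\,\mathbb EU\le10+8\lambda\zeta$.

**Step 3: pairing a scene with every policy.** Take $b=\lceil\log(1/\eta)\rceil\le H$. For a scene with $w(\omega)\ge\eta$, define

$$\mathbb E_\omega[\,\cdot\,]=\frac1N\sum_i\mathbb E[\,\cdot\mid i,\omega].$$

For such a scene, $1/N\le e^b\Pr(i\mid\omega)$ for every $i$. As $U\ge0$, it follows that $\mathbb E_\omega U\le e^b\,\mathbb E[U\mid\omega]$. Since $Y\le2+\lambda\zeta+U$,

$$\mathbb E\big[\mathbf 1\{w\ge\eta\}\,\mathbb E_\omega Y\big]\le12+9\lambda\zeta.\tag{9}$$

**Step 4: misread frames make the wealth grow.** Fix such a scene and let $g_t=\phi(Q_t(\cdot,\omega))$. These maps do not depend on the label. Using $\log(1+x)\ge x-x^2$ for $|x|\le1/2$, and $-\log(1-x)\ge x$,

$$Y\ge-b+\lambda\sum_tF_t+\lambda\sum_t(m_t-F'_t)-\lambda^2\sum_t(F_t-F'_t)^2.\tag{10}$$

We bound the three sums in turn.

In the first, the $v_i$ terms telescope to at least $-2(K+\tau)$. By Assumption 1, the expected total loss differs from its stationary value by at most $\tau$, whatever the initial law. Lemma 1 now gives

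$$\begin{aligned}B\,\mathbb E_\omega\sum_tF_t&\ge H(R^*-\bar c)+\gamma\big(\Delta(\omega)+4H\rho/\beta\big)-1-\tau-2(K+\tau)\\&\ge\gamma\big(\Delta(\omega)+4H\rho/\beta-Hr/2\big)-2B.\end{aligned}$$

The second sum has mean at least $-2$, by (5).

In the third, $F_t=F'_t$ unless the window contains a lead-in frame or one of the $\Delta(\omega)$ misread frames. There are at most $K+(K+1)\Delta(\omega)$ such windows. The sum is therefore at most $4(K+1)(\Delta(\omega)+1)$.

Substitute these bounds into (10). Using $\gamma/B=8(K+1)\lambda$ and $4\lambda+4(K+1)\lambda^2\le2$,

$$\mathbb E_\omega Y\ge-b-2+4(K+1)\lambda^2H\big(\Delta(\omega)/H+8\rho/\beta-r\big).$$

Together with (9), this bounds the left side of (4) by $(b+14+9\lambda\zeta)/(8\lambda^2H)$. Finally, $b+14\le16\log(e/\eta)$ and $\zeta\le eHd/(\eta n)$, which gives (4). ∎

*Proof of Theorem 1.* With probability at least $1-\delta$, the events of Lemmas 2 and 3 both hold. The selected candidate then has $r\le0$, so (4) proves the claim for $\eta\ge e^{-H}$. For smaller $\eta$, the claim is trivial because $\varepsilon(\eta,n)>1$. ∎

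### A.3 Proof of Theorem 2

Conditional on which videos have labels in an edge, those videos are independent samples of its two-policy problem. The events of Lemmas 2 and 3 therefore hold for all edges with probability at least $1-|\mathcal G|\delta$. Write $\varepsilon=\varepsilon(\eta,n_0)$. We may assume $|\mathcal G|\varepsilon/\kappa<1$, since otherwise the claim is trivial. In particular, $\eta\ge e^{-H}$.

With ties broken consistently, the candidates of Lemma 2 share $\phi^*$ and the $q_i$, so they are jointly feasible. The selected candidates thus satisfy $\sum_Ar_A\le0$. For each edge, divide (4) by $\Pr(w_A\ge\eta\mid i\in A)\in[\kappa,1]$. Summing gives

$$\sum_A\big(\mathrm{err}^A_\eta(\hat\phi,\sigma_A)+8\rho_A/\beta\big)\le|\mathcal G|\varepsilon/\kappa<1.$$

It remains to show that the $\sigma_A$ agree. For $i\in A$,

$$\|q_i-(\sigma_A^-,\sigma_A)_\#p_i\|_2^2\le2\rho_A<\beta/4.$$

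If edges $A$ and $A'$ share $i$, their two pushforwards of $p_i$ are thus at distance less than $\sqrt\beta$. Assumption 3 for policy $i$ forces $\sigma_A=\sigma_{A'}$. Connectedness completes the proof. ∎

### A.4 Proof of Theorem 3

**A family of instances.** An observation is $(j,t,y,y')$: a room $j\in\{0,\dots,D\}$, the time, a left bit and a right bit. The room is constant within a video and independent of the label. Room $0$ has probability $1-\kappa\ge1/2$, and the other rooms have probability $\kappa/D$ each.

In room $0$, both bits equal $s_t$. In room $j\ge1$, the state appears on side $\theta_j\in\{\text{left},\text{right}\}$. At a fixed set of times the other side shows a *decoy* bit, and otherwise it copies $s_t$. The scene consists of the room and the decoy bits. Let $\Phi$ consist of the $2^D$ encoders that read one side in each room, and the left side in room $0$. In each construction below, every decoy bit is fair after averaging over labels.

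**Lemma 4.** *Suppose that the decoy times form a fraction $a$ of $[H]$, and that changing any one $\theta_j$ changes the law of the learner's input by at most $1/2$ in total variation. Then $\mathbb E\,\mathrm{err}(\hat\phi)\ge\kappa a/24$ for uniformly random $\theta$.*

*Proof.* Let $\sigma$ attain $\mathrm{err}(\hat\phi)$. Draw $t'$ uniformly from $[H]$ and put $\hat\sigma(s)=\hat\phi(0,t',s,s)$. Independently draw a test scene $\omega$ and a uniform time $t\in[H]$, and put $g=\hat\phi(Q_t(\cdot,\omega))$. Call it a failure if $\hat\sigma$ is not injective or $g\ne\hat\sigma$.

A failure implies $\hat\sigma\ne\sigma$ or $g\ne\sigma$. Since room $0$ has probability at least $1/2$, failure has probability at most $3\,\mathbb E\,\mathrm{err}(\hat\phi)$.

Now condition on a test room $j\ge1$ and a decoy time $t$. Guess that $\theta_j$ is "left" if $\hat\phi(j,t,0,1)=\hat\sigma(0)$, and "right" otherwise. By the total variation bound, the guess is wrong with probability at least $1/4$. A wrong guess of "right" causes a failure when the decoy is $1$. A wrong guess of "left" causes one when the decoy is $0$. The test decoy is fair and independent of $\theta$ and the guess. Hence failure has overall probability at least $\kappa a/8$. ∎

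Let $\pi_i^k$ denote the law of $k$ independent bits drawn as policy $i$ draws states. The likelihood ratio of $\pi_1^k$ to $\pi_2^k$ lies in $[2^{-k},2^k]$. Decoys generated from such a string therefore have overlap at least $2/(1+2^k)\ge2^{-k}$.

**Video length.** Take $\kappa=1/2$ and $k=\min\{H,\lfloor\log_2(1/\eta)\rfloor\}$. Under label $i$, show decoys with law $\pi_i^k$ at times $1,\dots,k$. Then $w\ge\eta$. The two sides are exchangeable given the label, so the law of the data does not depend on $\theta$. Lemma 4 gives

$$\mathbb E\,\mathrm{err}(\hat\phi)\ge\frac k{48H}\ge\frac1{96}\min\Big\{1,\frac{\log(1/\eta)}H\Big\}.$$

**Number of videos.** Take $\kappa=\frac12\min\{1,D/(\eta n)\}$ and show decoys at all times. With probability $1-\eta$, draw them from $\pi_i^{H+1}$. With probability $\eta$, draw them from $\pi_{i'}^{H+1}$ for an independent uniform label $i'$. Then $\nu_i\ge\eta(\nu_1+\nu_2)/2$, so $w\ge\eta$.

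With probability at least $1-n\eta\kappa/D\ge1/2$, no training video in room $j$ uses the second option. Conditional on this event, the law of the data does not depend on $\theta_j$. Lemma 4 gives

$$\mathbb E\,\mathrm{err}(\hat\phi)\ge\frac1{48}\min\Big\{1,\frac D{\eta n}\Big\}.$$

Choosing the better of the two constructions proves the inequality in (a), with constant $1/192$.

**Decodable exogenous states.** The scenes above form a finite set $\Omega$. Add to each scene an independent uniform index in $[C]$. Display in every frame the tag $\Pi(\omega,\text{index})$, where $\Pi:\Omega\times[C]\to[C|\Omega|]$ is a bijection fixed by the instance. The exogenous state $(\text{tag},t)$ is now decodable. It evolves by the same deterministic rule under both policies, and the overlap is unchanged.

Choose $\Pi$ uniformly at random. The proof of Lemma 4 uses $n+2$ scenes: the training scenes, a fresh room-$0$ scene defining $\hat\sigma$, and the test scene. Except with probability at most $(n+2)^2/C$, their indices are distinct. On that event the tags are uniformly random distinct values, independent of the untagged data and scenes, so they only supply private randomness to the learner. For sufficiently large $C$, the bound therefore holds with constant $1/200$ on average over $(\theta,\Pi)$, and hence for some instance. This proves (a).

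**Short clips.** For (b), use no tags and take $D=1$ and $\kappa=1/2$. Draw a string from $\pi_i^J$ and repeat it periodically as the decoy at all times. Then $w\ge2^{-J}$. Within any $J$ consecutive frames in room $1$, the two sides are independent and identically distributed given the label. The clip laws therefore do not depend on $\theta$, and Lemma 4 with $a=1$ gives error at least $1/48$. ∎
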